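# Testing Surface Area with No Approximation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of testing, from membership queries, whether a set $F$ in the $n$-dimensional torus has surface area at most $A$. Kothari, Nayyeri, O'Donnell and Wu gave a dimension-free tester that

- accepts (whp) if $\mathrm{surf}(F)\le A$;
- rejects (whp) if $F$ is $\epsilon$-far from every set of surface area at most $\kappa A$.

Their approximation factor $\kappa$ can be any number above $4/\pi$. Neeman later obtained every $\kappa>1$, at a cost that diverges as $\kappa\to1$.

We obtain $\kappa=1$. For every $n$ and every $A$, the property $\mathrm{surf}(F)\le A$ is testable with $O(1/\epsilon^{13})$ nonadaptive queries, where the hidden constant is universal.

This does not follow by taking $\kappa$ very close to $1$, because a set whose surface area barely exceeds $A$ can be at constant distance from the property. Our main tool is a dimension-free rigidity theorem with polynomial bounds, which shows that every such set is close to a union of parallel slabs.

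## 1 Introduction

No finite number of membership queries can certify an upper bound on the surface area of an arbitrary set, since a great deal of boundary can hide in very little volume. The natural goal is to certify that the set is *close in volume* to one of small surface area. Kothari, Nayyeri, O'Donnell and Wu [KNOW14] showed that this is possible with a number of queries independent of the dimension, provided that the bound on the surface area is relaxed as well. In this paper we show that the second relaxation is unnecessary.

### 1.1 Property testing

As in the main theorem of [KNOW14], the ambient space is $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. Write $\mathrm{dist}(F,G)=\mathrm{vol}(F\triangle G)$ and
$$\mathcal P_A=\{G\subseteq\mathbb T^n:\mathrm{surf}(G)\le A\}.$$
A set is *$\epsilon$-close* to a family if it is within distance $\epsilon$ of some member, and *$\epsilon$-far* otherwise. A tester with *approximation factor* $\kappa$ must accept the members of $\mathcal P_A$ and reject the sets that are $\epsilon$-far from $\mathcal P_{\kappa A}$, with high probability. The case $\kappa=1$ is property testing in the standard sense of [GGR98].

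### 1.2 Prior and related work

For $n=1$ the problem is that of testing unions of intervals. Kearns and Ron [KR98] achieved $\kappa=1/\epsilon$ with $O(1/\epsilon)$ queries, and Balcan et al. [BBBY12] achieved $\kappa=1$ with $O(1/\epsilon^4)$ queries.

For general $n$, [KNOW14] achieved $\kappa=\kappa_n+\eta$ with $O(\eta^{-2.5}\epsilon^{-1})$ queries, where $\kappa_n$ increases from $\kappa_1=1$ to $4/\pi$. Neeman [Nee14] reduced the factor to $1+\eta$, using $O(\eta^{-3}\epsilon^{-1})$ queries. Both papers also treat Gaussian space. There, Neeman's results have been used to test linear juntas [DMN19] and halfspaces [CDH+26].

We know of no published tester with $\kappa=1$ for any $n\ge2$. In one dimension, the step from $1+\epsilon$ to $1$ comes from the following observation.

**Fact 1.1** ([BBBY12]). *Deleting the shortest intervals from a union of at most $(1+\epsilon)m$ intervals, until at most $m$ remain, removes measure at most $\epsilon$.*

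No such statement holds for general $A$, however small the excess surface area is.

**Example 1.2.** The strip $F=\{0<x_1<\frac12\}\subset\mathbb T^2$ has surface area $2$, and it is $\frac1{20}$-far from $\mathcal P_A$ for *every* $A<2$.

To see this, let $\mathrm{dist}(F,G)\le\frac1{20}$. Let $a$ and $b$ be the fractions of horizontal and vertical circles on which $1_G$ is not a.e. constant. Slicing gives $\mathrm{surf}(G)\ge2\sqrt{a^2+b^2}$, so we may assume $a<1$. By symmetry, assume that a positive fraction of the horizontal circles miss $G$. Then almost every constant vertical circle misses $G$, so $b\ge0.45$. A constant horizontal circle disagrees with $F$ on half its length, so $a\ge0.9$. Hence $\mathrm{surf}(G)\ge2$.

The obstacle is that surface area has local minimizers. Their qualitative description is classical: a closed two-sided stable minimal hypersurface in a flat manifold is totally geodesic [Sim68]. Acerbi, Fusco and Morini [AFM13] prove quantitative local minimality for a given strictly stable set in the torus, under a volume constraint. We need instead to describe all *approximate* local minimizers, with bounds that do not deteriorate with $n$.

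### 1.3 Our results

Our bounds involve two parameters.

**Definition 1.3.** For a sufficiently small universal constant $c>0$, let
$$K=\min_{d\in\{1,\dots,n\}}2d\,\epsilon^{-1/d},\qquad \eta_0=\frac{c\,\epsilon^5}{K^{11}\ln^3(1/\epsilon)} .$$
For every $n$ we have $2\le K\le2/\epsilon$. For $n\ge\ln(1/\epsilon)$ we have $K=O(\log(1/\epsilon))$.

Here is the main theorem. All constants hidden in query bounds are universal.

**Theorem 1.4.** *For all $n\ge1$, $A>0$ and $0<\epsilon<1/2$, there is a randomized tester that makes $O(1/\epsilon^{13})$ nonadaptive queries to a measurable set $F\subseteq\mathbb T^n$ and satisfies:*

- (Completeness.) *If $\mathrm{surf}(F)\le A$, it accepts with probability at least $9/10$.*
- (Soundness.) *If it accepts with probability at least $1/10$, then some set $G$ has $\mathrm{vol}(F\triangle G)\le\epsilon$ and $\mathrm{surf}(G)\le A$.*

For $n\ge\ln(1/\epsilon)$ the proof gives $\widetilde O(1/\epsilon^{11})$ queries. The geometric result behind the theorem says that sets like the one in Example 1.2 are the only obstruction to Fact 1.1.

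**Definition 1.5.** A vector $k\in\mathbb Z^n$ is *primitive* if its entries have greatest common divisor $1$. For such $k$ and for $J\subseteq\mathbb T$, put
$$\mathrm{St}(k,J)=\{x:\langle k,x\rangle \bmod 1\in J\}.$$
If $J$ consists of $j\ge1$ disjoint nondegenerate closed arcs, we call this set *striped*. Its surface area is $2j|k|$, whose square is an integer.

**Theorem 1.6** (Rigidity). *Let $\epsilon\le1/100$ and $\mathrm{surf}(G)\le(1+\eta_0)A$. Then either $G$ is $2\epsilon$-close to $\mathcal P_A$, or $G$ is within distance $2\epsilon$ of a striped set $G'$ with*
$$A^2<\mathrm{surf}(G')^2<A^2+1\qquad\text{and}\qquad \mathrm{surf}(G')\le2K .$$

The second alternative is impossible when $A^2$ is an integer. For those $A$ we get a version of Fact 1.1 in all dimensions, and a single estimate of noise sensitivity from $\mathrm{poly}(1/\epsilon)$ samples already achieves $\kappa=1$.

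In general, the tester of Theorem 1.4 consults a finite table that depends on $(n,A,\epsilon)$ but not on $F$. We bound only the number of queries, and make no claim about the cost of producing this table.

We also improve the dependence on $\eta$ in [KNOW14] and [Nee14].

**Theorem 1.7.** *For all $n$, $A$ and $0<\epsilon,\eta<1/2$, approximation factor $1+\eta$ is achievable with $O(\eta^{-2}\epsilon^{-1}\sqrt{\log(1/\eta)})$ nonadaptive queries.*

### 1.4 Our methods

The tester has two stages. The first is the "Buffon's needle" test of [BBBY12, KNOW14], with the Gaussian needles of [Nee14], run at approximation factor $1+\eta_0$. By Theorem 1.6, a set that wrongly passes this stage is nearly striped.

The striped set in question depends on at most $K^2$ coordinates. The second stage recognizes it, up to translation and permutation of coordinates, by hashing the coordinates into buckets. This follows the ideas of junta testing [FKR+04] and testing by implicit learning [DLM+07].

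Most of the work goes into Theorem 1.6. Suppose that no small change to $G$ brings its surface area down to $A$. Following the selection principle of Cicalese and Leonardi [CL12], we replace $G$ by a nearby minimizer $E$ of a penalized surface area. The mean curvature of $E$ is tiny. Smoothing $E$ cannot save much surface area, so nearby boundary points have almost the same normal on average.

The difficulty is to compare normals at *distant* points, possibly on different sheets of the boundary. For this we introduce a quantity $\Psi(t)$ that measures the disagreement of tangent planes at scale $\sqrt t$. A Fourier computation shows that $\Psi$ is concave when the mean curvature vanishes. Together with the spectral gap of the torus, this bounds $\Psi(\infty)$ in terms of $\Psi(t)$ for one small $t$. The computation is in the spirit of compensated compactness [Tar79], and it uses no regularity theory.

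Once the normal direction is nearly constant, integrality forces most of the Fourier spectrum of $1_E$ onto one line. This means that $E$ is nearly striped.

### 1.5 Organization of the remainder of the paper

Section 2 collects facts about surface area. Section 3 presents the tester and proves completeness. Section 4 proves soundness and counts queries, assuming Theorem 1.6. Section 5 proves Theorem 1.6, and Section 6 lists open problems.

## 2 Technical preliminaries

**Notation 2.1.** For $g\in L^1(\mathbb T^n)$, let $\mathrm{TV}(g)$ be the total variation of its distributional gradient. As in [KNOW14], surface area means perimeter: $\mathrm{surf}(E)=\mathrm{TV}(1_E)$. When this is finite, $\nabla1_E=\nu\mu$, where $\mu$ is a positive measure of mass $\mathrm{surf}(E)$ and $\nu$ is the unit normal. For a vector field $X$, put $\mathrm{div}_EX=\mathrm{div}X-\langle\nu,(DX)\nu\rangle$.

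Let $Z$ be a standard Gaussian vector in $\mathbb R^n$. Let $\phi$ and $\Phi$ be the one-dimensional Gaussian density and distribution function. The heat operator $\mathrm P_tg(x)=\mathbf E\,g(x+\sqrt tZ)$ multiplies the Fourier coefficient $\widehat g(m)$ by $e^{-2\pi^2t|m|^2}$. It also acts on measures. The norm $|\cdot|$ is Euclidean for vectors and Hilbert–Schmidt for matrices.

We use the following standard results; see [AFP00, Chapter 3] and [Mag12, Chapters 12, 13, 17].

**Theorem 2.2.**

1. *$\mathrm{TV}$ is lower semicontinuous in $L^1$, and each $\mathcal P_A$ is compact under $\mathrm{dist}$.*
2. (Coarea.) *$\mathrm{TV}(g)=\int\mathrm{surf}(\{g>s\})\,ds$. For smooth $g$ and Borel $\chi\ge0$,*
$$\int\chi(g)|\nabla g|=\int\chi(s)\,\mathrm{surf}(\{g>s\})\,ds.$$
3. (First variation.) *If $E$ has finite perimeter and $\psi_s$ is the flow of a smooth vector field $X$, then as $s\to0$,*
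$$\mathrm{surf}(\psi_s(E))=\mathrm{surf}(E)+s\int\mathrm{div}_EX\,d\mu+o(s).$$

**Lemma 2.3.** *In the setting of part 3,*
$$\mathrm{dist}(\psi_s(E),E)\le(1+o(1))\,|s|\int|\langle X,\nu\rangle|\,d\mu.$$
*Moreover, $\mathrm{dist}(E+v,E)\le\int|\langle v,\nu\rangle|\,d\mu$ for every $v\in\mathbb R^n$.*

*Proof.* For smooth $g$, integrating along the flow gives
$$\|g\circ\psi_{-s}-g\|_1\le(1+o(1))\,|s|\int|\langle X,\nabla g\rangle|.$$
The factor $1+o(1)$ bounds a Jacobian. It is independent of $g$ and equals $1$ for translations. Take $g=\mathrm P_t1_E$, so that $\nabla g=\mathrm P_t(\nu\mu)$, and let $t\to0$, using the uniform continuity of $X$. □

**Definition 2.4.** The *noise sensitivity* of $F$ is $\mathbf{NS}_\delta(F)=\Pr[1_F(x)\ne1_F(x+\delta Z)]$, where $x$ is uniform in $\mathbb T^n$.

**Corollary 2.5.** *Let $f=1_E$ with $E$ of finite perimeter. Then*
$$\mathbf{NS}_\delta(E)\le\sqrt{2/\pi}\;\delta\,\mathrm{surf}(E).\tag{1}$$
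*For every orthogonal projection $\Pi$ of $\mathbb R^n$ and every $r>0$,*
$$\sum_{|\Pi m|\ge r}|\widehat f(m)|^2\le\frac1r\int|\Pi\nu|\,d\mu.\tag{2}$$

*Proof.* For (1), average Lemma 2.3 over $v=\delta Z$. For (2), average it over $v=\Pi Z/r$, and note that
$$\mathbf E\,\mathrm{dist}(E+v,E)=2\sum_m|\widehat f(m)|^2\big(1-e^{-2\pi^2|\Pi m|^2/r^2}\big).\qquad\square$$

**Fact 2.6.** *Let $f=1_E$ and let $k$ be primitive. Let $g$ be the average of the translates of $f$ over the subgroup $\{x:\langle k,x\rangle\in\mathbb Z\}$. Then $g(x)=a(\langle k,x\rangle)$ for some $a:\mathbb T\to[0,1]$, and*
$$\mathrm{TV}(g)\le\mathrm{surf}(E),\qquad\|f-g\|_1=2\sum_{m\notin\mathbb Zk}|\widehat f(m)|^2 .$$

*Proof.* The inequality holds by convexity. The function $g$ is both the conditional expectation of $f$ given $\langle k,x\rangle$ and the Fourier projection of $f$ onto $\mathbb Zk$. Thus $\|f-g\|_1=2\int g(1-g)=2\|f-g\|_2^2$. □

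The parameter $K$ arises from cutting out a random box.

**Lemma 2.7.** *Every set $E$ of finite perimeter is within distance $\epsilon$ of a set $E'$ with*
$$\mathrm{surf}(E')\le(1-\epsilon)\,\mathrm{surf}(E)+\epsilon K\min\{\mathrm{vol}(E),1-\mathrm{vol}(E)\}.$$
*In particular, if $A\ge K$, then every member of $\mathcal P_{(1+\epsilon/2)A}$ is $\epsilon$-close to $\mathcal P_A$.*

*Proof.* By taking complements, assume $\mathrm{vol}(E)\le1/2$. For the minimizing $d$ in Definition 1.3, the box $D=[0,\epsilon^{1/d}]^d\times\mathbb T^{n-d}$ has volume $\epsilon$ and surface area $\epsilon K$. For smooth $g,h:\mathbb T^n\to[0,1]$ and uniform $z\in\mathbb T^n$, the product rule gives
$$\mathbf E_z\,\mathrm{TV}\big(g\cdot(1-h(\cdot-z))\big)\le\Big(1-\int h\Big)\mathrm{TV}(g)+\Big(\int g\Big)\mathrm{TV}(h).$$
Take $g=\mathrm P_t1_E$ and $h=\mathrm P_t1_D$, and let $t\to0$. By lower semicontinuity and Fatou's lemma, $E'=E\setminus(D+z)$ satisfies the bound in expectation.

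The last claim holds because $(1-\epsilon)(1+\epsilon/2)A+\epsilon K/2\le A$. □

## 3 The algorithm and its completeness

The first subroutine takes parameters $A$, $\epsilon$ and $\eta$.

> **NeedleTest$(\eta)$**
>
> 1. Let $L=2+\sqrt{2\ln(4/\eta)}$ and $\delta=\epsilon/(2(1+\eta)AL)$.
> 2. Estimate $\mathbf{NS}_\delta(F)$ from $\lceil CL/(\eta^2\epsilon)\rceil$ independent pairs, where $C$ is a large universal constant.
> 3. Accept if and only if the estimate is at most $(1+\eta/4)\sqrt{2/\pi}\,\delta A$.

The second subroutine needs some notation. Put
$$R=100K/\epsilon^2,\qquad B=\min\{n,\lceil100R^4/\epsilon^2\rceil\},$$
and let $\Gamma$ be the cyclic subgroup of $\mathbb T$ of order $\lceil2K/\epsilon\rceil$.

A *template* is a pair $(k',J)$ in which $k'\in\mathbb Z^B$ is primitive with $|k'|\le K$, and $J\subseteq\mathbb T$ is a union of at most $K$ arcs with endpoints in $\Gamma$. We allow $J=\emptyset$ and $J=\mathbb T$. The template is *forbidden* if $\mathrm{St}(k',J)\times\mathbb T^{n-B}$ is $40\epsilon$-far from $\mathcal P_A$. The list of forbidden templates is the table mentioned in Section 1.3.

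Let $b:[n]\to[B]$ be a map. For $y\in\mathbb T^B$, let $y\circ b\in\mathbb T^n$ have $i$th coordinate $y_{b(i)}$. For $m\in\mathbb Z^n$, define $b_*m\in\mathbb Z^B$ by $(b_*m)_j=\sum_{b(i)=j}m_i$. Then $\langle m,y\circ b\rangle=\langle b_*m,y\rangle$. Finally, set
$$F_x=\{y\in\mathbb T^B:x+y\circ b\in F\},\qquad \mathrm{err}(k',J)=\mathop{\mathbf E}_{x\in\mathbb T^n}\ \min_{\gamma\in\Gamma}\ \mathrm{dist}\big(F_x,\mathrm{St}(k',J+\gamma)\big).$$

> **StripeTest**
>
> 1. If $B=n$, let $b$ be the identity. Otherwise choose $b$ uniformly at random.
> 2. Let $q=\lceil CK^2\epsilon^{-2}\ln(1/\epsilon)\rceil$. Draw $x_1,\dots,x_q\in\mathbb T^n$ and $y_1,\dots,y_q\in\mathbb T^B$ independently and uniformly. Query all the points $x_i+y_j\circ b$.
> 3. Estimate $\mathrm{err}$ for every template, using the $x_i$ for the expectation and the $y_j$ for the distances.
> 4. Reject if and only if some forbidden template has estimate at most $6\epsilon$.

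The full algorithm assumes $\epsilon\le1/100$ and will reject sets that are $50\epsilon$-far from $\mathcal P_A$. We rescale $\epsilon$ at the end.

> **ExactTest**
>
> 1. If $A\ge K$, output the answer of NeedleTest$(\epsilon/2)$.
> 2. If $A<K$, accept if and only if NeedleTest$(\eta_0)$ and StripeTest both accept.

**Lemma 3.1.** *For every $F$ and $b$, with probability at least $0.99$ all estimates in StripeTest are accurate to within $\epsilon$.*

*Proof.* Since $\|k'\|_1\le|k'|^2\le K^2$, the number of templates is at most
$$(2B+1)^{K^2}(|\Gamma|^2+2)^K=\exp\big(O(K^2\log(1/\epsilon))\big).$$
Apply Hoeffding's inequality and a union bound twice. First, for every template, replacing the expectation by the average over the $x_i$ changes $\mathrm{err}$ by at most $\epsilon/2$. Second, the $y_j$ estimate the distance from every $F_{x_i}$ to every template to within $\epsilon/2$. This covers the shifts by $\gamma$, since they take templates to templates. □

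**Lemma 3.2.** *If $\mathrm{surf}(F)\le A<K$, then with probability at least $0.99$ over $b$, every forbidden template has $\mathrm{err}>7\epsilon$.*

*Proof.* Let $f=1_F$. Let $\lambda$ be the measure on $\mathbb Z^n\setminus\{0\}$ with $\lambda(m)=|\widehat f(m)|^2$. Its total mass is $\mathrm{Var}(f)\le1/4$. Say that a pair $(m,m')$ *collides* if $b$ is not injective on $\mathrm{supp}(m)\cup\mathrm{supp}(m')$.

By (2), the pairs with $\max\{|m|,|m'|\}\ge R$ have $\lambda\otimes\lambda$-mass at most $K/(2R)=\epsilon^2/200$. Any other pair involves at most $2R^2$ coordinates. It never collides if $B=n$, and otherwise it collides with probability at most $2R^4/B\le\epsilon^2/50$. So the expected mass of the colliding pairs is at most $\epsilon^2/200+\epsilon^2/800$. By Markov's inequality, this mass is at most $\epsilon^2$ with probability at least $0.99$. Fix such a $b$.

Suppose $\mathrm{err}(k',J)\le7\epsilon$. We show that $(k',J)$ is not forbidden. For $w\in\mathbb Z^B$, Parseval's identity gives
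$$\mathbf E_x|\widehat{1_{F_x}}(w)|^2=\sum_{b_*m=w}|\widehat f(m)|^2.$$
The indicator of each $\mathrm{St}(k',J+\gamma)$ has its spectrum in $\mathbb Zk'$. Hence the $\lambda$-mass outside
$$\Omega=\{m\ne0:b_*m\in\mathbb Zk'\}$$
is at most $7\epsilon$.

If $\lambda(\Omega)\le\epsilon$, then $\mathrm{Var}(f)\le8\epsilon$, so $F$ is within $16\epsilon$ of $\emptyset$ or $\mathbb T^n$. The template is then within $23\epsilon$ of the empty or full set, and is not forbidden.

Now suppose $\lambda(\Omega)>\epsilon$. By averaging, there is $m_0\in\Omega$ such that the vectors colliding with $m_0$ have mass less than $\epsilon$. In particular, some vector does not collide with $m_0$, so $b$ is injective on $\mathrm{supp}(m_0)$.

Let $k$ be a primitive vector parallel to $m_0$. Then $b_*k$ has the same nonzero entries as $k$ and is parallel to $k'$. After choosing the sign of $k$, we have $b_*k=k'$. If $m\in\Omega$ does not collide with $m_0$, then $m$ is parallel to $m_0$, because $b_*$ is injective on the vectors supported in $\mathrm{supp}(m)\cup\mathrm{supp}(m_0)$. So the $\lambda$-mass outside $\mathbb Zk$ is at most $8\epsilon$.

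By Fact 2.6, $f$ is within $16\epsilon$ in $L^1$ of a function $a(\langle k,\cdot\rangle)$. The point $x+y\circ b$ is uniform in $\mathbb T^n$, and $\langle k',y\rangle$ is uniform in $\mathbb T$. The triangle inequality therefore gives
$$\mathbf E_x\min_{\gamma\in\Gamma}\big\|a(\langle k,x\rangle+\cdot)-1_{J+\gamma}\big\|_{L^1(\mathbb T)}\le16\epsilon+7\epsilon .$$
Thus $a$ is within $23\epsilon$ of the indicator of a translate of $J$. It follows that $F$ is within $39\epsilon$ of a translate of $\mathrm{St}(k,J)$.

The set $\mathrm{St}(k,J)$ is obtained from $\mathrm{St}(k',J)\times\mathbb T^{n-B}$ by permuting coordinates. Since $F\in\mathcal P_A$, and $\mathcal P_A$ is invariant under translations and coordinate permutations, the template is not forbidden. □

**Theorem 3.3** (Completeness). *If $\mathrm{surf}(F)\le A$, then NeedleTest$(\eta)$ accepts with probability at least $0.99$, and ExactTest accepts with probability at least $0.97$.*

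*Proof.* We have $\delta A=\Theta(\epsilon/L)$, so the first claim follows from (1) and a Chernoff bound. The second then follows from Lemmas 3.1 and 3.2. □

## 4 Soundness

We start with a converse to (1). As in [KNOW14], we threshold a smoothed indicator and use the coarea formula. As in [Nee14], we use the gradient bound of Bakry and Ledoux [BL96]. The additional observation is that a level set far from $F$ itself forces a large noise sensitivity, so extreme thresholds cost very little.

**Lemma 4.1.** *Let $0<\epsilon,\eta<1$, $L=2+\sqrt{2\ln(1/\eta)}$ and $\delta=\epsilon/(2AL)$. If $F$ is $\epsilon$-far from $\mathcal P_A$, then:*

1. *$\mathbf{NS}_\delta(F)\ge(1-\eta)\sqrt{2/\pi}\,\delta A$;*
2. *if $F$ has finite perimeter, $\mathrm{TV}(\mathrm P_{\delta^2}1_F)\ge(2-\eta)A-\mathrm{surf}(F)$.*

*Proof.* Since $0<\mathrm{vol}(F)<1$, the smooth function $u=\mathrm P_{\delta^2}1_F$ takes values in $(0,1)$. Put $h=\Phi^{-1}(u)$. For a unit vector $v$,
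$$\delta\,\partial_vu(x)=\mathbf E\big[1_F(x+\delta Z)\langle Z,v\rangle\big]\le\phi(h(x)),$$
because a halfspace maximizes this expectation among events of probability $u(x)$. Hence $|\nabla h|\le1/\delta$.

Let $Y=h$ on $F$ and $Y=-h$ off $F$, and let $W(z)=\mathrm{vol}\{Y\le z\}$. Then
$$\mathbf{NS}_\delta(F)=\int_{\mathbb T^n}\Phi(-Y)=\int_{\mathbb R}\phi(z)W(z)\,dz.\tag{3}$$
Let $z_0=\inf\{z\ge0:W(z)>\epsilon\}$. If $|s|\le z$, then $\{h>s\}\triangle F\subseteq\{Y\le z\}$. Since $F$ is $\epsilon$-far from $\mathcal P_A$, it follows that $\mathrm{surf}(\{h>s\})>A$ whenever $|s|<z_0$. For $0\le z<z_0$, the coarea formula now gives
$$\epsilon\ge W(z)\ge\mathrm{vol}\{|h|\le z\}\ge\delta\int_{\{|h|\le z\}}|\nabla h|\ge2\delta Az.$$
For $z>z_0$ we have $W(z)>\epsilon=2\delta AL$. Thus $W(z)\ge2\delta Az$ almost everywhere on $[0,L]$. By (3),
$$\mathbf{NS}_\delta(F)\ge2\delta A\,\phi(0)\big(1-e^{-L^2/2}\big).$$
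Since $2\phi(0)=\sqrt{2/\pi}$, this proves part 1.

For part 2, the coarea formula gives
$$\mathrm{TV}(u)=\int\phi(s)\,\mathrm{surf}(\{h>s\})\,ds\ge A-2A\Phi(-z_0).$$
If $z_0\ge L-2$, then $2\Phi(-z_0)\le e^{-z_0^2/2}\le\eta$, and we are done because $\mathrm{surf}(F)>A$.

If $z_0<L-2$, we use (1), (3) and the Mills ratio bound $\phi(z)\le(z+1)\Phi(-z)$ for $z\ge0$. These give
$$2\delta\phi(0)\,\mathrm{surf}(F)\ge2\delta A\big(\phi(0)-\phi(z_0)+L\Phi(-z_0)\big)\ge2\delta A\big(\phi(0)+\Phi(-z_0)\big).$$
Since $\phi(0)<1/2$, we get $2A\Phi(-z_0)\le\mathrm{surf}(F)-A$, and part 2 follows. □

*Proof of Theorem 1.7.* Completeness of NeedleTest$(\eta)$ is in Theorem 3.3. Suppose $F$ is $\epsilon$-far from $\mathcal P_{(1+\eta)A}$. Apply Lemma 4.1(1) with $(1+\eta)A$ and $\eta/4$ in place of $A$ and $\eta$. It gives $\mathbf{NS}_\delta(F)\ge(1+\eta/2)\sqrt{2/\pi}\,\delta A$. By a Chernoff bound, the test rejects with probability at least $0.99$. □

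**Theorem 4.2** (Soundness). *If $F$ is $50\epsilon$-far from $\mathcal P_A$, then ExactTest rejects with probability at least $0.98$.*

*Proof.* If $A\ge K$, then by Lemma 2.7 the set $F$ is $\epsilon$-far from $\mathcal P_{(1+\epsilon/2)A}$, and NeedleTest rejects with probability at least $0.99$. NeedleTest likewise rejects if $A<K$ and $F$ is $\epsilon$-far from $\mathcal P_{(1+\eta_0)A}$.

In the remaining case, Theorem 1.6 shows that $F$ is within $3\epsilon$ of a striped set of surface area at most $2K$. This set has $|k|\le K$ and at most $K$ arcs. Round the endpoints of its arcs to $\Gamma$. We obtain a set $\mathrm{St}(k,J)$ within $4\epsilon$ of $F$, which is therefore $46\epsilon$-far from $\mathcal P_A$.

The support of $k$ has at most $K^2$ elements, so $b$ is injective on it with probability at least $0.99$. In that event $(b_*k,J)$ is a forbidden template. Moreover,
$$\mathbf E_x\,\mathrm{dist}\big(F_x,\mathrm{St}(b_*k,J-\langle k,x\rangle)\big)=\mathrm{dist}(F,\mathrm{St}(k,J))\le4\epsilon .$$
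Rounding the shift $-\langle k,x\rangle$ to $\Gamma$ costs at most $\epsilon$ more, so $\mathrm{err}(b_*k,J)\le5\epsilon$. By Lemma 3.1, StripeTest then rejects with probability at least $0.99$. □

*Proof of Theorem 1.4.* Replace $\epsilon$ by $\epsilon/50$. Theorems 3.3 and 4.2 show that ExactTest is correct, and it is nonadaptive. If $A\ge K$, it makes $O(\epsilon^{-3}\sqrt{\log(1/\epsilon)})$ queries. If $A<K$, it makes
$$O\big(\eta_0^{-2}\epsilon^{-1}\sqrt{\log(1/\eta_0)}+q^2\big)=O\big(K^{22}\epsilon^{-11}\log^7(1/\epsilon)\big)$$
queries. This is $\mathrm{poly}(1/\epsilon)$ uniformly in $n$. For $n\ge12$ we have $K\le24\epsilon^{-1/12}$, and the bound is $O(\epsilon^{-13})$.

For $n\le11$ and $A<K$, we instead test by learning, as in [GGR98]. Divide $\mathbb T^n$ into $r^n$ cubes of side $1/r$, where $r=\lceil CK/\epsilon\rceil$. Let $x$ be uniform in $\mathbb T^n$, and let $x'$ be uniform in the cube containing $x$. If $F\in\mathcal P_A$, then Lemma 2.3 gives
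$$\Pr[1_F(x)\ne1_F(x')]\le r^n\int_{[-1/r,1/r]^n}\mathrm{dist}(F+v,F)\,dv\le\frac{2^n\sqrt n\,A}{r}\le\frac\epsilon8 .$$
Taking the majority value in each cube shows that $F$ is within $\epsilon/8$ of a union of cubes.

Let $\mathcal H$ be the family of unions of cubes that are $\epsilon/8$-close to $\mathcal P_A$. Every member of $\mathcal P_A$ is $\epsilon/8$-close to $\mathcal H$, and every set that is $\epsilon$-far from $\mathcal P_A$ is $7\epsilon/8$-far from $\mathcal H$. Query $O(r^n/\epsilon)$ uniform points, and accept if some member of $\mathcal H$ has empirical error at most $\epsilon/2$. Since $|\mathcal H|\le2^{r^n}$, Chernoff and union bounds prove correctness. Finally, $K=O(\epsilon^{-1/n})$, so the number of queries is $O(\epsilon^{-n-2})=O(\epsilon^{-13})$. □

## 5 Rigidity of approximate local minimizers

This section proves Theorem 1.6. Write $\eta=\eta_0$. Assume that $\mathrm{surf}(G)\le(1+\eta)A$ and that $G$ is $2\epsilon$-far from $\mathcal P_A$. By Lemma 2.7, $A<K$. Set
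$$\ell=\ln\frac1\eta,\qquad L=2+\sqrt{2\ell},\qquad\delta=\frac{\epsilon}{2KL},\qquad t=\frac{\delta^2}2,\qquad\Lambda=\frac{\eta A}{\epsilon}.$$
We have $\eta\le\epsilon^5\le10^{-10}$ and $\delta\ge\epsilon^2/(4L)\ge\eta^{2/5}/(4L)$. Consequently
$$\Lambda\le\frac\eta\delta\le\frac1{30\ell}.\tag{4}$$
Every $O(\cdot)$ in this section hides a universal constant that is independent of $c$.

We first pass to a better-behaved set.

**Lemma 5.1.** *There is a set $E$ with $\mathrm{dist}(E,G)\le\epsilon$ that is $\epsilon$-far from $\mathcal P_A$ and has the following properties. Write $f=1_E$, $\nabla f=\nu\mu$, $S=\mathrm{surf}(E)$ and $V=\mathrm{Var}(f)$.*

1. *$A<S\le(1+\eta)A$ and $S\le4KV\le K$.*
2. *$S-\mathrm{TV}(\mathrm P_{2t}f)\le3\eta K$.*
3. *There is a function $H$ with $|H|\le\Lambda$ such that, for every smooth vector field $X$,*
$$\int\mathrm{div}_EX\,d\mu=\int H\langle X,\nu\rangle\,d\mu.\tag{5}$$

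*Proof.* Let $E$ minimize $\mathrm{surf}(E)+\Lambda\,\mathrm{dist}(E,G)$ among the sets within $2\epsilon$ of $G$. A minimizer exists by Theorem 2.2(1). Every competitor has surface area greater than $A$, and the minimum is at most $(1+\eta)A$. Hence $A<S\le(1+\eta)A$ and $\mathrm{dist}(E,G)<\eta A/\Lambda=\epsilon$.

Every $E'$ within $\epsilon$ of $E$ is therefore a competitor, so
$$\mathrm{surf}(E')>A\qquad\text{and}\qquad\mathrm{surf}(E')\ge S-\Lambda\,\mathrm{dist}(E',E).\tag{6}$$

Note that $\min\{\mathrm{vol}(E),1-\mathrm{vol}(E)\}\le2V$. Lemma 2.7 and (6) give
$$(1-\eta)S\le A<(1-\epsilon)S+2\epsilon KV.$$
Since $\eta\le\epsilon/2$ and $V\le1/4$, part 1 follows.

The quantity $\mathrm{TV}(\mathrm P_sf)$ is nonincreasing in $s$, and $\delta\le\epsilon/(2AL)$. So Lemma 4.1(2) gives $S-\mathrm{TV}(\mathrm P_{2t}f)\le2S-(2-\eta)A\le3\eta A$. This proves part 2.

For part 3, apply (6) to $E'=\psi_s(E)$ and let $s\to0$ from both sides. Theorem 2.2(3) and Lemma 2.3 yield
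$$\Big|\int\mathrm{div}_EX\,d\mu\Big|\le\Lambda\,\|\langle X,\nu\rangle\|_{L^1(\mu)}.$$
The Hahn–Banach theorem and the duality of $L^1(\mu)$ and $L^\infty(\mu)$ now provide $H$. □

Write $\mu_s=\mathrm P_s\mu$, which is a smooth positive function with integral $S$. The next lemma serves in place of a dimension-free upper bound on $\mu_s$. Its proof begins with the static form of Huisken's monotonicity formula [Hui90].

**Lemma 5.2.** *Let $M=30\ell K/\delta$. If $s\ge t$ and $0\le g\le\mu_s$, then*
$$\int g\,\mu_s\le M\Big(\int g+\eta K\Big).$$

*Proof.* View $\mu$ as a periodic measure on $\mathbb R^n$. Fix $x$, and put $w=y-x$ and $\rho(y)=(2\pi s)^{-n/2}e^{-|w|^2/(2s)}$, so that $\mu_s(x)=\int\rho\,d\mu$. Let $X=\rho w/s$ and $\alpha=\langle w,\nu\rangle/s$. Direct differentiation gives
$$\partial_s(\sqrt s\rho)=\frac{\sqrt s}2\,\rho\Big(\frac{|w|^2}{s^2}-\frac{n-1}s\Big)=\frac{\sqrt s}2\big(\rho\alpha^2-\mathrm{div}_EX\big).$$
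Applying (5) to the periodization of $X$, we get
$$\partial_s\big(\sqrt s\,\mu_s(x)\big)=\frac{\sqrt s}2\int\rho\,(\alpha^2-H\alpha)\,d\mu\ge-\frac{\Lambda^2}8\sqrt s\,\mu_s(x).$$
Let $p=2\ell+2$ and $T=p\ell$, so that $T+t\le3\ell^2$. Integrate from $t$ to $T+t$ and use (4). We obtain, pointwise,
$$\mu_t\le e^{\Lambda^2T/8}\sqrt{\frac{T+t}t}\;\mathrm P_T\mu_t\le\frac{5\ell}\delta\,\mathrm P_T\mu_t .$$

The operator $g\mapsto\mathrm P_Tg-\int g$ has norm $e^{-2\pi^2T}$ on $L^2$ and norm at most $2$ on $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^p$ is at most $2e^{-4\pi^2T/p}=2\eta^{4\pi^2}$. Hence
$$\|\mu_t\|_p\le\frac{5\ell}\delta\big(S+2\eta^{4\pi^2}\|\mu_t\|_p\big).$$
By (4), the coefficient of $\|\mu_t\|_p$ on the right is at most $1/2$. So for all $s\ge t$,
$$\|\mu_s\|_p\le\|\mu_t\|_p\le10\ell S/\delta\le M/3.$$

It follows that $\int_{\{\mu_s>M\}}\mu_s^2\le M^23^{-p}\le\eta^2M^2$. By (4) we have $\eta M\le K$, so this is at most $\eta KM$. Splitting $\int g\mu_s$ according to whether $\mu_s>M$ completes the proof. □

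We come to the key step, which passes from local to global agreement of the tangent planes.

**Lemma 5.3.** *We have*
$$\iint\big(1-\langle\nu(y),\nu(y')\rangle^2\big)\,d\mu(y)\,d\mu(y')=O\big(\eta\,\ell^{5/2}K^5/\epsilon^3\big).$$

*Proof.* Consider the matrix-valued measure $Q=\nu\nu^{\top}\mu$ and the vector-valued measure $\sigma=H\nu\mu$. Define
$$\Psi(s)=\int_{\mathbb T^n}\big(\mu_s^2-|\mathrm P_sQ|^2\big).$$
At a point $x$, the integrand equals
$$\iint\big(1-\langle\nu(y),\nu(y')\rangle^2\big)\rho(y)\rho(y')\,d\mu(y)\,d\mu(y'),$$
with $\rho$ as in the previous proof. For $|z|\le1$ we have $0\le1-z^2\le2(1-z)$. Since $\nabla\mathrm P_sf=\mathrm P_s(\nu\mu)$, this gives
$$0\le\mu_s^2-|\mathrm P_sQ|^2\le2\big(\mu_s^2-|\nabla\mathrm P_sf|^2\big)\le4\mu_s\big(\mu_s-|\nabla\mathrm P_sf|\big).$$
In particular $\Psi\ge0$. Lemmas 5.1(2) and 5.2 give
$$\Psi(2t)\le16\eta KM,\qquad\|\mu_t\|_2^2\le2KM.\tag{7}$$

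The quantity we want to bound is $\Psi(\infty):=S^2-|\widehat Q(0)|^2$. By Parseval's identity,
$$\Psi(s)=\Psi(\infty)-\sum_{m\ne0}e^{-4\pi^2s|m|^2}w_m,\qquad w_m=|\widehat Q(m)|^2-|\widehat\mu(m)|^2 .\tag{8}$$

We claim that the $w_m$ are almost nonnegative. Fix $m\ne0$, put $v=m/|m|$, and take $X(y)=ve^{-2\pi i\langle m,y\rangle}$ in (5). Since
$$\mathrm{div}_EX=-2\pi i|m|\big(1-\langle v,\nu\rangle^2\big)e^{-2\pi i\langle m,y\rangle},$$
we get
$$\big|\widehat\mu(m)-v^{\top}\widehat Q(m)v\big|\le\frac{|\widehat\sigma(m)|}{2\pi|m|}.$$
Also $|\widehat Q(m)|\ge|v^\top\widehat Q(m)v|$, and any complex numbers $z,z'$ satisfy $|z'|^2\ge|z|^2-2|z||z-z'|$. Therefore
$$w_m+r_m\ge0,\qquad\text{where } r_m=\frac{|\widehat\mu(m)|\,|\widehat\sigma(m)|}{\pi|m|}.\tag{9}$$

For $m\ne0$, put $\theta_m=e^{-4\pi^2t|m|^2}$. Since $|m|\ge1$, we have $\theta_m^2\le(\theta_m-\theta_m^2)/t$. By (8) and (9),
$$\begin{aligned}
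\Psi(\infty)-\Psi(2t)&\le\sum_{m\ne0}\theta_m^2(w_m+r_m)\le\frac1t\sum_{m\ne0}(\theta_m-\theta_m^2)(w_m+r_m)\\
&=\frac{\Psi(2t)-\Psi(t)}t+\frac1t\sum_{m\ne0}\theta_m(1-\theta_m)r_m .
\end{aligned}$$
To bound the last term, use $1-\theta_m\le2\pi\sqrt t\,|m|$ and Cauchy–Schwarz. The term is at most
$$\frac2{\sqrt t}\,\|\mu_t\|_2\,\|\mathrm P_t\sigma\|_2\le\frac{2\Lambda}{\sqrt t}\,\|\mu_t\|_2^2.$$
Dropping $\Psi(t)\ge0$ and using (4) and (7), we conclude that
$$\Psi(\infty)=O(\eta KM/\delta^2)=O(\eta\ell K^2/\delta^3)=O(\eta\,\ell^{5/2}K^5/\epsilon^3).\qquad\square$$

Next we show that the common normal direction is essentially rational.

**Lemma 5.4.** *If $c$ is small enough, there is a primitive $k\in\mathbb Z^n$ with*
$$\sum_{m\notin\mathbb Zk}|\widehat f(m)|^2\le\frac{\epsilon}{20K^2}.$$

*Proof.* Let $\tau^2>0$ be the upper bound in Lemma 5.3. By averaging over $y'$, there is a unit vector $v$ such that the projection $\Pi$ onto $v^\perp$ satisfies $\int|\Pi\nu|^2d\mu\le\tau^2/S$. By Cauchy–Schwarz, $\int|\Pi\nu|\,d\mu\le\tau$. So (2) gives, for all $r>0$,
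$$\sum_{|m|\ge r}|\widehat f(m)|^2\le\frac Sr,\qquad\sum_{|\Pi m|\ge r}|\widehat f(m)|^2\le\frac\tau r.\tag{10}$$
The nonzero frequencies have total weight $V>0$. Hence some nonzero $k\in\mathbb Z^n$ has $|k|\le4S/V$ and $|\Pi k|\le4\tau/V$. After dividing by the greatest common divisor, we may take $k$ primitive.

If $m\in\mathbb Z^n\setminus\mathbb Zk$, the exterior product $k\wedge m$ is nonzero and has integer coordinates. Since $k\wedge m=k\wedge\Pi m+\langle m,v\rangle\,(\Pi k)\wedge v$, we have
$$1\le|k\wedge m|\le|k|\,|\Pi m|+|m|\,|\Pi k|\le\frac4V\big(S|\Pi m|+\tau|m|\big).$$
Thus $|\Pi m|\ge V/(8S)$ or $|m|\ge V/(8\tau)$. By (10) and Lemma 5.1(1), these frequencies have total weight at most $16S\tau/V\le64K\tau$.

Finally, $\ell=O(\ln(1/c)+\ln(1/\epsilon))$, so
$$\Big(\frac{K^3\tau}\epsilon\Big)^2=O\Big(\frac{\eta\,\ell^{5/2}K^{11}}{\epsilon^5}\Big)=O\Big(\frac{c\,\ell^{5/2}}{\ln^3(1/\epsilon)}\Big)=O\big(c\ln^{5/2}(1/c)\big).$$
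For a small enough universal $c$, this gives $64K\tau\le\epsilon/(20K^2)$. □

*Proof of Theorem 1.6.* Put $\beta=1/(10K^2)$, and note that $\eta\le\beta\le1/40$. Fact 2.6 and Lemma 5.4 give a function $g=a(\langle k,\cdot\rangle)$ with values in $[0,1]$ such that
$$\int_0^1\mathrm{dist}(\{g>s\},E)\,ds=\|f-g\|_1\le\beta\epsilon,\qquad\int_0^1\mathrm{surf}(\{g>s\})\,ds\le S .$$
The levels $s\in[0,1]$ with $\mathrm{dist}(\{g>s\},E)\le\epsilon$ have measure at least $1-\beta$. One of them therefore gives a set $G'=\{g>s\}$ with
$$\mathrm{surf}(G')^2\le\Big(\frac{1+\beta}{1-\beta}\Big)^2A^2\le(1+5\beta)A^2\le A^2+\frac12 .$$
In particular $\mathrm{surf}(G')\le2K$.

The set $G'$ is within $2\epsilon$ of $G$, so $\mathrm{surf}(G')>A$. It has the form $\mathrm{St}(k,J)$, and its surface area $|k|\,\mathrm{TV}(1_J)$ is finite and positive. So, up to a null set, $J$ is a nonempty finite union of disjoint arcs, and $G'$ is striped. □

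## 6 Conclusion

Surface area on the torus is testable with approximation factor $1$ and $\mathrm{poly}(1/\epsilon)$ queries, uniformly in the dimension and in the area bound.

We do not expect the exponent $13$ to be optimal. The main loss is the factor $\epsilon^5$ in $\eta_0$, whereas the second variation at an unstable minimal surface suggests $\epsilon^2$. It would also be interesting to know whether the forbidden templates can be listed efficiently. This amounts to approximating the distance from a given striped set to $\mathcal P_A$. Finally, our rigidity argument relies on the Fourier structure of the torus, and we do not know which other manifolds admit a tester with $\kappa=1$ and polynomially many queries uniformly in the dimension.
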